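\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\Gr}{{\rm Gr}\,}
\newcommand{\dist}{{\rm dist}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\rto}{\rightsquigarrow}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[Relaxation with controlled unilateral constraints]{Relaxation methods for optimal control problems with controlled unilateral constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Admissible relaxation, maximal monotone map, controlled sweeping process, Young measure, impulsive system, nonergodic averaging.\\
\phantom{aa} 2020 Mathematics Subject Classification. Primary: 49J45. Secondary: 34A60, 34C29, 47H05}

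\begin{abstract}
We study a nonconvex optimal control problem in $\RR^N$ in which one control selects the maximal monotone map driving the system, and with it the unilateral constraint. This control is a continuous path in a Peano continuum, with no bound on its speed or variation. The maps and their domains depend continuously on it, the domains have interior points, and the other data are Lipschitz in the state. The usual Young measure relaxation can then have no solution or the wrong value. We determine all limits of admissible processes in two cases. If the domains have a common interior point, the limits are the solutions of an impulsive inclusion, in which the state is swept by intersections of constraints over connected sets of controls. If the domains are uniformly bounded and the maps are uniformly bounded modulo normal cones, no common point, controllability or ergodicity is needed. The limits are then measure-valued, and they are characterized by an inequality of B\'enilan type for a reachability quasi-distance. In both cases the relaxed problem has a solution and has the value of the original one.
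\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the optimal control problem
\begin{equation}\label{P}
\left\{\begin{array}{l}
J(x,\alpha,u)=\displaystyle\int_0^bL(t,x(t),\alpha(t),u(t))\,dt\rightarrow\inf=m,\\[2mm]
-x'(t)\in A_{\alpha(t)}(x(t))+f(t,x(t),\alpha(t),u(t))\ \mbox{ on }T=[0,b],\\[1mm]
x(0)=x_0,\quad \alpha\in C(T,\Lambda),\quad \alpha(0)=\alpha_0,\quad u(t)\in U(t,x(t))\ \mbox{ a.e.}
\end{array}\right\}
\end{equation}

Each $A_\alpha$ is a maximal monotone map on $\RR^N$, and it confines the state to the convex set $C_\alpha=\overline{D(A_\alpha)}$. There are two controls. The measurable control $u$ acts on the force and obeys a state-dependent constraint. The control $\alpha$ acts on the monotone map, so it moves the unilateral constraint. It takes values in a compact space $\Lambda$, and its speed and variation are neither bounded nor penalized. Basic examples are Moreau's sweeping process with a controlled moving set, $A_\alpha=N_{C_\alpha}$, and in particular the vector play operator of elastoplasticity, $C_\alpha=C+\alpha$, with a load that ranges over a given domain.

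Papageorgiou, R\u adulescu \& Repov\v s \cite{PRR} treated the case of a single uncontrolled map $A$. Following them, we call a relaxation \emph{admissible} if
\begin{itemize}
\item[(a)] it contains the original processes;
\item[(b)] each relaxed process is a limit of original ones;
\item[(c)] its infimum is attained and equals $m$.
\end{itemize}
They showed that convexification and Young measures both give admissible relaxations. When the constraint is controlled, three new effects appear. A constraint which is active for a vanishing fraction of the time leaves no trace in the Young measure, yet it pushes the state and can make it jump. The control cannot travel between two constraints without imposing those on its way. Finally, the state itself may oscillate with an amplitude that does not tend to zero. Already for $N=1$, the Young measure relaxation can fail to have a solution and can have the wrong value (Example \ref{ex1}).

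We construct two admissible relaxations of \eqref{P}. Throughout, $\Lambda$ is connected and locally connected, $A_\alpha$ and $C_\alpha$ vary continuously, each $C_\alpha$ has interior points, and $f,L,U$ are Lipschitz in the state. The precise hypotheses are in Section 2.

The first method (Theorem \ref{thA}) applies to arbitrary maximal monotone maps, provided that the sets $C_\alpha$ have a common interior point. For the play operator this is Melan's shakedown condition (see Koiter \cite{Koi}). A relaxed control consists of a Young measure, a time change, and a moving \emph{continuum} $K(s)\subseteq\Lambda$. The state is swept by $\bigcap_{\alpha\in K(s)}C_\alpha$. A common boundary point is not enough for this method (Example \ref{ex2}).

The second method (Theorem \ref{thB}) needs no common point at all. It assumes that the sets $C_\alpha$ are uniformly bounded and that $A_\alpha$ is uniformly bounded modulo $N_{C_\alpha}$. Thus it covers the sweeping process for every continuous family of convex bodies indexed by $\Lambda$. The fast motions without force define a quasi-distance $\rho$. A relaxed state is a probability measure on a class of mutually reachable points, and its evolution is governed by one differential inequality for $\rho$. This is an averaging principle with no ergodicity or controllability assumption. There can be a continuum of classes (Example \ref{ex3}), while for strictly convex constraints the state can oscillate in at most one class (Proposition \ref{strict}). When both methods apply, they are equivalent. We do not treat families which satisfy neither assumption, nor state-dependent restrictions on $\alpha$.

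For a prescribed moving set or monotone map, relaxation and approximation theorems were proved by Edmond \& Thibault \cite{ET}, Azzam-Laouir, Castaing \& Monteiro Marques \cite{ACM}, and Jourani, Narv\'aez \& Vilches \cite{JNV}. Controlled constraints were studied by Brokate \& Krej\v c\'\i\ \cite{BK}, Colombo, Henrion, Hoang \& Mordukhovich \cite{CHHM}, Tolstonogov \cite{Tol}, Cao, Colombo, Mordukhovich \& Nguyen \cite{CCMN}, and Henrion, Jourani \& Mordukhovich \cite{HJM}. In that literature compactness comes from bounds on the derivative of the control, which rule out the oscillations considered here. The scalar play with bounded measurable inputs is treated by Krej\v c\'\i\ \& Lauren\c cot \cite{KL}. Closest to our second method are the averaging theory of Gaitsgory \cite{Gai}, the measure-valued fast limits and slow observables of Artstein, Kevrekidis, Slemrod \& Titi \cite{AKST}, and the work of Quincampoix \& Renault \cite{QR}, who used nonexpansiveness in place of ergodicity for long-run average costs. We know of no earlier description of the limits of \eqref{P}. Several of our tools are borrowed: the interior ball estimate of Monteiro Marques \cite{MM} and C\'epa \cite{Cep}, the graph completions of Bressan \& Rampazzo \cite{BR}, and the extremal aiming of Krasovskii \& Subbotin \cite{KS}.

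\section{Mathematical background and hypotheses}

We write $N_C(x)$ for the normal cone of a closed convex set $C$, and $d_H$ for the Hausdorff distance. A maximal monotone map $A$ on $\RR^N$ has closed convex values, and $\overline{D(A)}$ is convex. Its resolvent $Q=(I+A)^{-1}$ is nonexpansive, and $\Gr A=\{(Qw,w-Qw):w\in\RR^N\}$ (see Brezis \cite{Bre}).

A \emph{continuum} is a nonempty compact connected metric space, and a \emph{Peano continuum} is a locally connected one. Compact convex sets and compact connected manifolds are examples. In a Peano continuum the components of open sets are open and path connected, and points at small distance can be joined by paths of uniformly small diameter (see Nadler \cite[Chapter VIII]{Nad}).

Let $Z$ be a compact metric space. A \emph{Young measure} on $Z$ is a measurable family $\lambda=(\lambda_t)_{t\in T}$ of probability measures on $Z$. We write $\lambda^n\to\lambda$ if $\iint g\,d\lambda^n_t\,dt\to\iint g\,d\lambda_t\,dt$ for every integrably bounded Carath\'eodory function $g$ on $T\times Z$. We use the following standard facts (see Valadier \cite{Val} and Warga \cite[Chapter IV]{War}).
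\begin{itemize}
\item[(Y1)] The Young measures form a compact metrizable space, whose topology is already generated by the Lipschitz functions $g$.
\item[(Y2)] If $\delta_{v_n}\to\lambda$, then for a.e. $t$ the measure $\lambda_t$ is carried by the cluster points of $\{v_n(t)\}$. The limit is unchanged by perturbations of $v_n$ that tend to zero in measure. If also $x_n\to x$ boundedly a.e., then $\delta_{(x_n,v_n)}\to\delta_x\otimes\lambda$.
\item[(Y3)] If $\Gamma$ is a measurable multifunction with compact values and $\lambda_t(\Gamma(t))=1$ a.e., then $\delta_{v_n}\to\lambda$ for some measurable selections $v_n$ of $\Gamma$.
\end{itemize}

The next five hypotheses, jointly called $H$, are in force in the whole paper. In them $E$ is a closed ball of $\RR^q$.

\smallskip
$H(\Lambda)$: $(\Lambda,d)$ is a Peano continuum.

\smallskip
$H(A)$: for $\alpha\in\Lambda$, the map $A_\alpha$ is maximal monotone on $\RR^N$, and
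\begin{itemize}
\item[(i)] $C_\alpha=\overline{D(A_\alpha)}$ has nonempty interior;
\item[(ii)] $\alpha\mapsto Q_\alpha w=(I+A_\alpha)^{-1}w$ is continuous for each $w\in\RR^N$;
\item[(iii)] the set $X=\{(x,\alpha):x\in C_\alpha\}$ is closed.
\end{itemize}

$H(U)$: $U(t,x)\subseteq E$ is nonempty and compact, it is measurable in $t$, and $d_H(U(t,x),U(t,y))\leq k|x-y|$ with a constant $k$.

\smallskip
$H(f,L)$: $F=(f,L):T\times\RR^N\times\Lambda\times E\to\RR^N\times\RR$ is measurable in $t$ and continuous in $(x,\alpha,u)$, and for some $\ell\in L^1(T)$, $\ell\geq1$,
$$|F(t,x,\alpha,u)|\leq\ell(t),\quad |F(t,x,\alpha,u)-F(t,y,\alpha,v)|\leq\ell(t)(|x-y|+|u-v|).$$

$H_0$: $z_0=(x_0,\alpha_0)\in X$.

\smallskip
Each relaxation method uses one further hypothesis.

\smallskip
$H_1$: some point $p_0$ is interior to $C_\alpha$ for all $\alpha\in\Lambda$.

\smallskip
$H_2$: $X$ is compact, and there is $R\geq0$ such that $A_\alpha(x)=B_\alpha(x)+N_{C_\alpha}(x)\neq\emptyset$ for all $(x,\alpha)\in X$, where $B_\alpha(x)=\{\xi\in A_\alpha(x):|\xi|\leq R\}$.

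\begin{remark}
If $\alpha\mapsto C_\alpha$ is any $d_H$-continuous family of compact convex sets with interior points, then $A_\alpha=N_{C_\alpha}$ satisfies $H(A)$ and $H_2$, with $R=0$. Under $H_1$ or $H_2$ the states are bounded a priori (see \eqref{BV} below), even if $f$ has linear growth in $x$ with an integrable coefficient. By truncation, it is then enough to assume $H(f,L)$ on bounded sets.
\end{remark}

Since $\alpha(\cdot)$ is only continuous, the states are continuous functions of bounded variation, as in \cite{Cep,MM}. Let
$$G=\{(x,\alpha,\theta,\zeta)\in X\times[0,\infty)\times\RR^N:\la\zeta-\theta p^*,x-p\ra\geq0\mbox{ for all }(p,p^*)\in\Gr A_\alpha\}.$$
By maximality, the condition means that $\zeta\in\theta A_\alpha(x)$ if $\theta>0$, and that $\zeta\in N_{C_\alpha}(x)$ if $\theta=0$. Writing $(p,p^*)=(Q_\alpha w,w-Q_\alpha w)$, we see that $G$ is closed.

Let $\alpha$ be continuous and $h$ integrable. A \emph{solution} of
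\begin{equation}\label{aux}
-x'(t)\in A_{\alpha(t)}(x(t))+h(t)
\end{equation}
is a continuous function $x$ of bounded variation, with $x(t)\in C_{\alpha(t)}$ for all $t$, whose \emph{reaction} $\kappa(t)=x(0)-x(t)-\int_0^th$ satisfies
\begin{equation}\label{sol}
\Big(x,\alpha,\frac{dt}{d\mu},\frac{d\kappa}{d\mu}\Big)\in G\quad\mu\mbox{-a.e.}
\end{equation}
Here $\mu$ is any finite measure dominating $dt$ and $|d\kappa|$; the choice does not matter. Equivalently, \eqref{aux} holds a.e. and the singular part of $-dx$ is directed into $N_{C_{\alpha(t)}}(x(t))$. We use the same definition on subintervals of $T$. The set of triples $(x,\alpha,u)$ that satisfy the constraints of \eqref{P} in this sense is denoted by $P$.

\begin{prop}\label{ball}
If hypotheses $H$ hold and $p\in{\rm int}\,C_\alpha$, then there are $r,c>0$ and a neighborhood $W$ of $\alpha$ such that, for all $\beta\in W$, we have $p\in C_\beta$ and
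\begin{equation}\label{int}
\la\zeta,x-p\ra\geq r|\zeta|-c\,\theta(1+|x|)\quad\mbox{whenever }(x,\beta,\theta,\zeta)\in G.
\end{equation}
\end{prop}

\begin{proof}
Choose $w_0,\dots,w_N$ so that $p$ is interior to the convex hull of the points $Q_\alpha w_j$. For $\beta$ near $\alpha$, the convex hull of the points $Q_\beta w_j$ contains a fixed ball $\bar B_r(p)$. The definition of $G$ gives $\la\zeta,x-Q_\beta w_j\ra\geq-c\,\theta(1+|x|)$ for every $j$. The same bound then holds with any point of $\bar B_r(p)$ in place of $Q_\beta w_j$, and this is \eqref{int}.
\end{proof}

\begin{prop}\label{wp}
If hypotheses $H$ hold, then \eqref{aux} has a unique solution for each initial value in $C_{\alpha(0)}$. Solutions $x,\bar x$ with the same $\alpha$ and with forces $h,\bar h$ satisfy, for $s\leq t$,
\begin{align}
\tfrac12|x(t)-\bar x(t)|^2&\leq\tfrac12|x(s)-\bar x(s)|^2-\int_s^t\la h-\bar h,x-\bar x\ra,\label{mon}\\
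|x(t)-\bar x(t)|&\leq|x(s)-\bar x(s)|+\int_s^t|h-\bar h|.\label{lip}
\end{align}
\end{prop}

\begin{proof}
The measure $\la x-\bar x,d\kappa-d\bar\kappa\ra$ is nonnegative. For the absolutely continuous parts this is monotonicity, and the singular parts lie in the normal cones. This gives \eqref{mon}, hence \eqref{lip} and uniqueness.

For existence, put $\delta=b/n$, $t_i=i\delta$ and $h^i=\int_{t_{i-1}}^{t_i}h$. Starting from the initial value, solve
$$x^i+\zeta^i=x^{i-1}-h^i,\qquad\zeta^i\in\delta A_{\alpha(t_i)}(x^i).$$
If $p,W$ are as in Proposition \ref{ball} and $\alpha(t_i)\in W$, then
\begin{equation}\label{disc}
|x^i-p|^2+2r|\zeta^i|\leq(|x^{i-1}-p|+|h^i|)^2+2c\delta(1+|x^i|).
\end{equation}
We can split $T$ into finitely many intervals, on each of which one pair $p,W$ serves. Hence $\max_i|x^i|$, and then $\sum_i|\zeta^i|$, are bounded independently of $n$.

Let $x_n$ be the piecewise affine interpolant. Suppose that nodes $s_n\leq s_n'$ both tend to $t$ and that $x_n(s_n)\to e$. Then $e\in C_{\alpha(t)}$, and \eqref{disc} gives $\limsup|x_n(s_n')-p|\leq|e-p|$ for each $p\in{\rm int}\,C_{\alpha(t)}$. Letting $p\to e$, we get $x_n(s_n')\to e$. Thus $\{x_n\}$ is equicontinuous. Along a subsequence, $x_n\to x$ uniformly and $\sum_i\zeta^i\delta_{t_i}\to d\kappa$ weakly$^*$, where $\kappa$ is the reaction of $x$. Also $(x(t),\alpha(t))\in X$.

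For $w\in\RR^N$, the functions $p(t)=Q_{\alpha(t)}w$ and $p^*=w-p$ are continuous, and $\la\zeta^i-\delta p^*(t_i),x^i-p(t_i)\ra\geq0$. In the limit, the measure $\la d\kappa-p^*dt,x-p\ra$ is nonnegative. Taking $w$ in a countable dense set, we obtain \eqref{sol}.
\end{proof}

By \eqref{lip} and Picard iteration, each continuous $\alpha$ and each measurable $v$ with values in $E$ produce, from a given initial value, a unique solution of $-\bar x'\in A_\alpha(\bar x)+f(t,\bar x,\alpha,v)$. We call it the \emph{open-loop state}. The constraint on the second control can be restored by Filippov's iteration.

\begin{prop}\label{fil}
If hypotheses $H$ hold and $\bar x$ is an open-loop state for $(\alpha,v)$ on an interval $I\subseteq T$, then there is a measurable $u$ whose open-loop state $x$, with the same $\alpha$ and the same initial value, satisfies $u(t)\in U(t,x(t))$ a.e. and
$$\max_I|x-\bar x|+\int_I\ell\,|u-v|\,dt\leq c\int_I\ell(t)\,\dist\big(v(t),U(t,\bar x(t))\big)\,dt.$$
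The constant $c$ depends only on $k$ and $\|\ell\|_1$.
\end{prop}

\begin{proof}
Set $(x^0,u^0)=(\bar x,v)$. Let $u^{j+1}(t)$ be a measurably chosen point of $U(t,x^j(t))$ nearest to $u^j(t)$, and let $x^{j+1}$ solve \eqref{aux} with $h=f(\cdot,x^j,\alpha,u^{j+1})$. By \eqref{lip}, $|x^1-x^0|\leq\int_I\ell|u^1-u^0|$, which is the integral on the right above. For $j\geq1$,
$$|u^{j+1}-u^j|\leq k|x^j-x^{j-1}|,\qquad|x^{j+1}-x^j|(t)\leq(1+k)\int_{\min I}^t\ell\,|x^j-x^{j-1}|.$$
Summing the resulting exponential series, we get uniform convergence and the estimate. The limit is a solution by \eqref{lip}.
\end{proof}

In particular $P\neq\emptyset$, and a process defined on $[0,t]$ can be continued along any path in $\Lambda$ that starts from $\alpha(t)$.

\section{First relaxation method}

In this section we assume $H_1$. Since $\Lambda$ is compact, \eqref{int} holds with $p=p_0$ and $W=\Lambda$. So every open-loop state starting from $x_0$ satisfies
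\begin{equation}\label{BV}
\tfrac12|x(t)-p_0|^2+r|d\kappa|([0,t])\leq\tfrac12|x_0-p_0|^2+\int_0^t\big(c(1+|x|)+|f|\,|x-p_0|\big).
\end{equation}
By Gronwall's inequality, these states and the variations of their reactions are bounded uniformly in the controls.

For $K\subseteq\Lambda$ put $C_K=\bigcap_{\alpha\in K}C_\alpha$. We denote by $P_r$ the set of quadruples $(\tau,K,y,\lambda)$ with the following properties.
\begin{itemize}
\item[(R1)] $\tau:[0,1]\to T$ is absolutely continuous, nondecreasing and onto. We put $\sigma(t)=\max\tau^{-1}(t)$.
\item[(R2)] $K:[0,1]\to2^\Lambda$ has closed graph, its values are continua, and $\alpha_0\in K(0)$.
\item[(R3)] $y:[0,1]\to\RR^N$ is absolutely continuous, $y(0)=x_0$, and $y(s)\in C_{K(s)}$ for all $s$. The \emph{relaxed state} is $x=y\circ\sigma$.
\item[(R4)] $\lambda$ is a Young measure on $\Lambda\times E$, and $\lambda_t\big(K(\sigma(t))\times U(t,x(t))\big)=1$ a.e.
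\item[(R5)] There is a $\lambda_t\,dt$-integrable function $\xi(t,\alpha)$, with $\xi(t,\alpha)\in A_\alpha(x(t))$ almost everywhere for this measure, such that for a.e. $s$
$$-y'(s)\in N_{C_{K(s)}}(y(s))+\tau'(s)\int\big[\xi(\tau(s),\alpha)+f(\tau(s),y(s),\alpha,u)\big]\,d\lambda_{\tau(s)}.$$
\end{itemize}
The last term is read as zero where $\tau'=0$. Intervals on which $\tau$ is constant describe the jumps of $x$. Note that $\tau^{-1}(t)$ is a single point for all but countably many $t$, that $\tau$ maps $d\tau$ to $dt$, and that $\sigma(\tau(s))=s$ for $d\tau$-a.e. $s$. The first relaxed problem is
\begin{equation}\label{Pr}
J_r=\int_0^b\!\!\int L(t,x(t),\alpha,u)\,d\lambda_t\,dt\rightarrow\inf=m_r,\qquad(\tau,K,y,\lambda)\in P_r.
\end{equation}

We say that $(x_n,\alpha_n,u_n)\in P$ \emph{converges} to $(\tau,K,y,\lambda)$ if $\delta_{(\alpha_n,u_n)}\to\lambda$ and there are increasing homeomorphisms $\tau_n:[0,1]\to T$ such that
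$$\tau_n\to\tau\ \mbox{ and }\ x_n\circ\tau_n\to y\ \mbox{ uniformly},\qquad d_H\big(\Gr(\alpha_n\circ\tau_n),\Gr K\big)\to0.$$
Then $\tau_n^{-1}(t)\to\sigma(t)$ and $x_n(t)\to x(t)$ outside a countable set. By (Y2), $J(x_n,\alpha_n,u_n)\to J_r(\tau,K,y,\lambda)$.

\begin{prop}\label{compA}
If hypotheses $H,H_1$ hold, then every sequence in $P$ has a subsequence which converges to an element of $P_r$.
\end{prop}

\begin{proof}
Let $(x_n,\alpha_n,u_n)\in P$ have reactions $\kappa_n$, and put $\mu_n=\ell\,dt+|d\kappa_n|$. The masses $\mu_n(T)$ are bounded by \eqref{BV}. Let $\tau_n$ be the inverse of $t\mapsto\mu_n([0,t])/\mu_n(T)$, and set $y_n=x_n\circ\tau_n$, $\chi_n=\kappa_n\circ\tau_n$, $a_n=\alpha_n\circ\tau_n$. The functions $\tau_n,y_n,\chi_n$ are uniformly Lipschitz, and $(y_n,a_n,\tau_n',\chi_n')\in G$ a.e. by \eqref{sol}. After passing to a subsequence, they converge uniformly to $\tau,y,\chi$, the graphs of $a_n$ converge to a compact set $\Gr K$, and
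$$\delta_{(\alpha_n,u_n)}\to\lambda\ \mbox{ over }T,\qquad\delta_{(a_n,\tau_n',\chi_n')}\to\pi\ \mbox{ over }[0,1].$$

Each $K(s)$ is nonempty and compact. Suppose that it is covered by two disjoint open sets, both of which meet it. Then there is an interval around $s$ on which, for large $n$, the path $a_n$ stays in their union and visits both. This is impossible, so (R2) holds. Property (R1) is clear, (R3) follows because $X$ is closed, and (R4) follows from (Y2) and $H(U)$.

For a.e. $s$, the measure $\pi_s$ is carried by the triples $(\alpha,\theta,\zeta)$ with $\alpha\in K(s)$ and $(y(s),\alpha,\theta,\zeta)\in G$. Moreover, $\tau'(s)=\int\theta\,d\pi_s$ and $\chi'(s)=\int\zeta\,d\pi_s$. Since $N_{C_\alpha}(y(s))\subseteq N_{C_{K(s)}}(y(s))$ for $\alpha\in K(s)$,
\begin{equation}\label{sing}
\int_{\{\theta=0\}}\zeta\,d\pi_s\in N_{C_{K(s)}}(y(s)).
\end{equation}
For continuous $\psi$ we have $\int_0^b\psi(t,\alpha_n)\,dt=\int_0^1\psi(\tau_n,a_n)\tau_n'\,ds$. In the limit, this shows that the image of $\theta\,\pi_s\,ds$ under $(\tau(s),\alpha)$ is the $(t,\alpha)$-marginal of $\lambda_t\,dt$. With respect to $\theta\,\pi_s\,ds$, the function $\zeta/\theta$ is integrable and lies a.e. in the closed convex set $A_\alpha(x(\tau(s)))$. Let $\xi(t,\alpha)$ be its conditional mean given $(\tau(s),\alpha)=(t,\alpha)$. Then $\xi$ is integrable, $\xi(t,\alpha)\in A_\alpha(x(t))$ a.e., and
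\begin{equation}\label{reg}
\int_0^s\!\!\int_{\{\theta>0\}}\zeta\,d\pi_r\,dr=\int_0^{\tau(s)}\!\!\int\xi(t,\alpha)\,d\lambda_t\,dt.
\end{equation}
Finally, (Y2) allows us to pass to the limit in the definition of $\kappa_n$:
$$y(s)=x_0-\chi(s)-\int_0^{\tau(s)}\!\!\int f(t,x(t),\alpha,u)\,d\lambda_t\,dt.$$
Differentiating and using \eqref{sing} and \eqref{reg}, we obtain (R5).
\end{proof}

For the converse we need paths that follow a given selection of $K$ most of the time, and run through all of $K$ in the remaining time. The next result is a variant of Cellina's graph approximation theorem (compare Beer \cite{Beer}).

\begin{prop}\label{graph}
If $H(\Lambda)$, {\rm(R1)} and {\rm(R2)} hold, $\beta(t)\in K(\sigma(t))$ is measurable and $\epsilon>0$, then there is $a\in C([0,1],\Lambda)$ such that
$$a(0)=\alpha_0,\qquad d_H(\Gr a,\Gr K)\leq3\epsilon,\qquad\int_0^bd\big(a(\sigma(t)),\beta(t)\big)\,dt\leq\epsilon.$$
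\end{prop}

\begin{proof}
Let $W_s$ be the component of the open $\epsilon$-neighborhood of $K(s)$ that contains $K(s)$. It is open and path connected. Since $K$ is upper semicontinuous, there are a partition $0=r_0<\dots<r_j=1$ and points $s_i$ such that $|r-s_i|<\epsilon$ and $K(r)\subseteq W_{s_i}$ for $r\in I_i=[r_{i-1},r_i]$. Choose $\gamma_i\in K(r_i)$, with $\gamma_0=\alpha_0$.

On $I_i$, the function $\beta\circ\tau$ takes values in $W_{s_i}$ $d\tau$-a.e. By Lusin's theorem it can be approximated in $L^1(d\tau)$ by step functions with values in $W_{s_i}$. We alter such a step function on finitely many short intervals, so that it becomes a continuous path in $W_{s_i}$ from $\gamma_{i-1}$ to $\gamma_i$ which visits a finite $\epsilon$-net of $K(I_i)$. As $d\tau$ has no atoms, the $L^1(d\tau)$ error can be kept below $\epsilon/j$. The concatenation of these paths has the three required properties.
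\end{proof}

\begin{prop}\label{densA}
If hypotheses $H,H_1$ hold, then every element $(\tau,K,y,\lambda)$ of $P_r$ is the limit of a sequence in $P$.
\end{prop}

\begin{proof}
By (Y3) there are selections $(\beta_n,v_n)(t)\in K(\sigma(t))\times U(t,x(t))$ with $\delta_{(\beta_n,v_n)}\to\lambda$. Let $a_n$ be given by Proposition \ref{graph} for $\beta_n$ and $\epsilon=1/n$. The inverse of $s\mapsto(1-\eta)\tau(s)+\eta bs$ tends to $\sigma$ a.e. as $\eta\downarrow0$. So we can take for $\tau_n$ one of these maps, with $\eta\leq1/n$ so small that $\alpha_n=a_n\circ\tau_n^{-1}$ satisfies $\int_Td(\alpha_n,\beta_n)\leq2/n$. Then $\delta_{(\alpha_n,v_n)}\to\lambda$.

Let $\bar x_n$ be the open-loop state of $(\alpha_n,v_n)$, with reaction $\kappa_n$. Put $y_n=\bar x_n\circ\tau_n$ and $w_n=y\circ\tau_n^{-1}$. By \eqref{BV} and Helly's theorem, we may assume that $y_n\to\tilde y$ pointwise and that the variation functions of $y_n$ converge pointwise. At each continuity point $s$ of the latter limit, $y_n(s_n)\to\tilde y(s)$ whenever $s_n\to s$. Every $\alpha\in K(s)$ is a limit of points $a_n(s_n)$ with $s_n\to s$, and $X$ is closed. Therefore, with $\tilde x=\tilde y\circ\sigma$,
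\begin{equation}\label{ae}
\tilde y(s)\in C_{K(s)},\qquad\bar x_n(t)\to\tilde x(t),\qquad w_n(t)\to x(t)
\end{equation}
for all $s$ and $t$ outside countable sets. Now fix any convergent sequence $s_n\to s$ in $[0,1]$, and put $t_n=\tau_n(s_n)$.

\begin{claim}\label{clA}
$\displaystyle\liminf_{n\to\infty}\int_0^{t_n}\la\bar x_n-w_n,d\kappa_n\ra\geq\int_0^{\tau(s)}\!\!\int\la\tilde x(t)-x(t),\xi(t,\alpha)\ra\,d\lambda_t\,dt$.
\end{claim}

Let $\mu_n=dt+|d\kappa_n|$ on $[0,t_n]$, and let $\Pi_n$ be its image under
$$t\mapsto\Big(t,w_n(t),\bar x_n(t),\alpha_n(t),\frac{dt}{d\mu_n},\frac{d\kappa_n}{d\mu_n}\Big).$$
These measures have bounded masses and live on a fixed compact set. Along a subsequence which realizes the lower limit, they converge weakly$^*$ to a measure $\Pi$ in the variables $(t,w,\bar x,\alpha,\theta,\zeta)$. The lower limit equals $\int\la\bar x-w,\zeta\ra\,d\Pi$.

On the support of $\Pi$ we have $(\bar x,\alpha,\theta,\zeta)\in G$. We also have $w\in C_\alpha$ there, because (R3) and $\Gr a_n\to\Gr K$ give $\dist((y(r),a_n(r)),X)\to0$ uniformly in $r$. Hence $\la\bar x-w,\zeta\ra\geq0$ where $\theta=0$. By \eqref{ae} and (Y2), the $(t,w,\bar x,\alpha)$-marginal of $\theta\Pi$ is $dt\otimes\delta_{x(t)}\otimes\delta_{\tilde x(t)}\otimes\lambda_t(d\alpha\times E)$, restricted to $t\leq\tau(s)$. So the monotonicity of $A_\alpha$ gives
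$$\la\bar x-w,\zeta\ra\geq\theta\la\tilde x(t)-x(t),\xi(t,\alpha)\ra\quad\Pi\mbox{-a.e. on }\{\theta>0\}.$$
Integration yields Claim \ref{clA}.

\smallskip
By the chain rule,
\begin{align*}
\tfrac12|y_n(s_n)-y(s_n)|^2={}&-\int_0^{t_n}\la\bar x_n-w_n,d\kappa_n\ra-\int_0^{t_n}\la\bar x_n-w_n,f(t,\bar x_n,\alpha_n,v_n)\ra\,dt\\
&-\int_0^{s_n}\la y_n-y,y'\ra\,dr.
\end{align*}
The last term tends to $-\int_0^s\la\tilde y-y,y'\ra\,dr$. By (R5) and the first relation in \eqref{ae}, this is at most
$$\int_0^{\tau(s)}\!\!\int\la\tilde x-x,\xi+f(t,x,\alpha,u)\ra\,d\lambda_t\,dt.$$
We apply Claim \ref{clA} to the first term and (Y2) to the second. The contributions of $\xi$ cancel, and $H(f,L)$ leaves
$$\limsup_{n\to\infty}\tfrac12|y_n(s_n)-y(s_n)|^2\leq\int_0^{\tau(s)}\ell\,|\tilde x-x|^2\,dt.$$
The choice $s_n=s=\sigma(t)$ and Gronwall's inequality give $\tilde x=x$. Then the right side is zero for every sequence $s_n\to s$, so $y_n\to y$ uniformly.

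Finally, $\dist(v_n,U(t,\bar x_n))\leq k|\bar x_n-x|\to0$ boundedly a.e. Proposition \ref{fil} provides $(x_n,\alpha_n,u_n)\in P$ with $\|x_n-\bar x_n\|_\infty+\|u_n-v_n\|_1\to0$. This sequence converges to $(\tau,K,y,\lambda)$.
\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{thA}
If hypotheses $H,H_1$ hold, then \eqref{Pr} is an admissible relaxation of \eqref{P}. More precisely:
\begin{itemize}
\item[(a)] for each $(x,\alpha,u)\in P$, some element of $P_r$ has state $x$ and Young measure $\delta_{(\alpha,u)}$;
\item[(b)] every sequence in $P$ has a subsequence converging to an element of $P_r$, and every element of $P_r$ is such a limit;
\item[(c)] the infimum in \eqref{Pr} is attained, and $m_r=m$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (b) consists of Propositions \ref{compA} and \ref{densA}. For (a), apply the construction of Proposition \ref{compA} to a constant sequence. Costs converge along convergent sequences. So Proposition \ref{densA} gives $J_r\geq m$ on $P_r$, and a limit of a minimizing sequence for \eqref{P} has $J_r=m$.
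\end{proof}

\begin{remark}
Suppose that the sets $\Lambda(x)=\{\alpha:x\in C_\alpha\}$ are connected. This is so if $\Lambda$ is convex and $C_\alpha$ is either $C+\alpha$ or a polyhedron whose defining inequalities have coefficients affine in $\alpha$. Replacing $K(s)$ by the larger set $\Lambda(y(s))$ preserves (R1)--(R5). Thus $K$ can be eliminated. The cone in (R5) becomes the normal cone at $y(s)$ to the intersection of all the constraints that contain $y(s)$.
\end{remark}

The direct analogue of the Young measure method of \cite{PRR} uses absolutely continuous solutions of $-x'\in\int(A_\alpha(x)+f)\,d\lambda_t$. It is not admissible, even under $H_1$ and $H_2$.

\begin{example}\label{ex1}
Let $N=1$, $b=2$, $\Lambda=[-1,1]$, $C_\alpha=[-1-|\alpha|,1+|\alpha|]$, $A_\alpha=N_{C_\alpha}$, $f=0$ and $z_0=(2,-1)$.

For $L=|x-1|+|\alpha+1|$, a quick trip of $\alpha$ to $0$ and back shows that $m=0$. No continuous state with $x(0)=2$ has zero cost.

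For $L=|x-2|+|\alpha-{\rm sign}(t-1)|$, the pair $x\equiv2$, $\lambda_t=\delta_{{\rm sign}(t-1)}$ has zero cost. However, $m\geq1/2$. Indeed, a continuous control is either negative on $[0,3/2]$ or vanishes somewhere in it, and in the second case $x\leq1$ on $[3/2,2]$.
\end{example}

Hypothesis $H_1$ cannot be weakened to the normalization $0\in A_\alpha(0)$ of \cite{PRR}.

\begin{example}\label{ex2}
Let $N=2$ and $b=1$, let $\Lambda$ be the unit circle, and let $A_\alpha$ be the normal cone of the sector $C_\alpha=\{x:|x|\leq1,\ 2\la x,\alpha\ra\geq|x|\}$. Take $f=-\alpha$, $L=|x|$ and $x_0=0$. With $\tau(s)=s$, $K\equiv\Lambda$, $y\equiv0$ and $\lambda_t$ uniform in $\alpha$, we get $m_r=0$. An original state satisfies $|x(t)|\leq t$, so its reaction is orthogonal to it and $(|x|^2)'=2\la x,\alpha\ra\geq|x|$. It cannot vanish on an interval, since $\alpha\notin N_{C_\alpha}(0)$. Hence $|x(t)|\geq t/2$ and $m\geq1/4$.
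\end{example}

\section{Second relaxation method}

We now drop $H_1$ and assume $H_2$. We enlarge $\ell$ so that $R+|f|\leq\ell$.

The states need no longer be compact in $L^1$. Indeed, suppose that finitely many $C_\alpha$ have empty intersection, and take controls whose limiting Young measure charges each of these values of $\alpha$ at all times. By (Y2), no subsequence of the states converges a.e. For this reason, a relaxed process will be a Young measure on the compact space $Z=X\times E$.

We first describe what can be done in arbitrarily short time. By $H(A)$ and $H_2$, the map $\alpha\mapsto C_\alpha$ is $d_H$-continuous, so the family $N_{C_\alpha}$ also satisfies $H(A)$. A solution of $-w'\in N_{C_{a(t)}}(w)$ is called a \emph{free motion} along the path $a$. By \eqref{sol}, this notion is invariant under increasing changes of time. The map $\Phi_a$, which sends the initial value of a free motion to its final value, is nonexpansive.

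Let $x$ be an open-loop state for $(\alpha,u)$. By $H_2$ there is a measurable $\xi(t)\in B_{\alpha(t)}(x(t))$ such that $-x'\in N_{C_\alpha}(x)+\xi+f$. So Proposition \ref{wp} shows that any free motion $w$ along $\alpha$ satisfies
\begin{align}
\tfrac12|w(t)-x(t)|^2&\leq\tfrac12|w(s)-x(s)|^2+\int_s^t\la\xi+f(r,x,\alpha,u),w-x\ra\,dr,\label{free1}\\
|w(t)-x(t)|&\leq|w(s)-x(s)|+\int_s^t\ell.\label{free2}
\end{align}

Let $\mathcal M(\alpha,\beta)$ be the uniform closure of the maps $\Phi_a:C_\alpha\to C_\beta$, where $a$ runs over the paths from $\alpha$ to $\beta$. These sets are nonempty and compact, they consist of nonexpansive maps, and they are stable under composition. On $X$ we define
$$\rho\big((y,\beta),(x,\alpha)\big)=\min\{|\Phi y-x|:\Phi\in\mathcal M(\beta,\alpha)\}.$$
We write $z\sim\tilde z$ if $\rho(z,\tilde z)=\rho(\tilde z,z)=0$. We also need to move two points with the same control. For $x,y\in C_\alpha$ we write
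$$(x,y,\alpha)\rto(\tilde x,\tilde y,\tilde\alpha)\quad\mbox{if }\ \Phi x=\tilde x\mbox{ and }\Phi y=\tilde y\ \mbox{ for some }\Phi\in\mathcal M(\alpha,\tilde\alpha).$$
These objects depend only on the sets $C_\alpha$.

\begin{prop}\label{rho}
If hypotheses $H,H_2$ hold, then
\begin{itemize}
\item[(a)] $\sup_x|\Phi_ax-x|\to0$ as the diameter of the path $a$ tends to zero;
\item[(b)] $\rho$ is continuous, $\rho(z,z)=0$, and $\rho(z_1,z_3)\leq\rho(z_1,z_2)+\rho(z_2,z_3)$;
\item[(c)] the relation $\rto$ is transitive and closed.
\end{itemize}
\end{prop}

\begin{proof}
$(a)$ By compactness it suffices to consider paths $a_n$ shrinking to a point $\alpha$, with initial values $x_n\to x\in C_\alpha$. If $p\in{\rm int}\,C_\alpha$, then for large $n$ the constant $p$ is a free motion along $a_n$, by Proposition \ref{ball}. Hence $|\Phi_{a_n}x_n-x_n|\leq2|x_n-p|$, and $p$ can be taken arbitrarily close to $x$.

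$(b)$ The triangle inequality follows by composing nonexpansive maps. If $z_n\to z$, then $(a)$ and $H(\Lambda)$ give $\rho(z_n,z)+\rho(z,z_n)\to0$. Continuity follows.

$(c)$ Transitivity is clear. Let $\Phi_n$ realize $(x_n,y_n,\alpha_n)\rto(\tilde x_n,\tilde y_n,\tilde\alpha_n)$, and let these triples converge to $(x,y,\alpha)$ and $(\tilde x,\tilde y,\tilde\alpha)$. Join $\alpha$ to $\alpha_n$ and $\tilde\alpha_n$ to $\tilde\alpha$ by paths $a_n,\tilde a_n$ whose diameters tend to zero. By $(a)$, any cluster point of $\Phi_{\tilde a_n}\Phi_n\Phi_{a_n}$ in $\mathcal M(\alpha,\tilde\alpha)$ sends $x$ to $\tilde x$ and $y$ to $\tilde y$.
\end{proof}

We denote by $\hat P_r$ the set of Young measures $\lambda$ on $Z$ for which there is a map $z=(x,\alpha):T\to X$ with the following properties. No measurability of $z$ is required.
\begin{itemize}
\item[(S1)] $z(0)=z_0$, and $\rho(z(s),z(t))\leq\int_s^t\ell$ for all $s\leq t$.
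\item[(S2)] For a.e. $t$, the measure $\lambda_t$ is carried by
$$Z_t=\{(\tilde x,\tilde\alpha,u):(\tilde x,\tilde\alpha)\sim z(t),\ u\in U(t,\tilde x)\}.$$
\item[(S3)] For a.e. $t$ and all $y\in C_{\alpha(t)}$,
$$\limsup_{\substack{\delta\downarrow0\\ C_{\alpha(t)}\ni\bar y\to y}}\frac{\rho\big((\bar y,\alpha(t)),z(t+\delta)\big)^2-|\bar y-x(t)|^2}{2\delta}\leq\int\mathcal H_{t,y}\,d\lambda_t.$$
\end{itemize}
Here $\mathcal H_{t,y}(\tilde x,\tilde\alpha,u)$ is the maximum of $\la\xi+f(t,\tilde x,\tilde\alpha,u),\tilde y-\tilde x\ra$ over all $\xi,\tilde y$ such that
\begin{equation}\label{Ham}
\xi\in B_{\tilde\alpha}(\tilde x),\qquad(x(t),y,\alpha(t))\rto(\tilde x,\tilde y,\tilde\alpha).
\end{equation}
On $Z_t$ this function is well defined, bounded and upper semicontinuous. The second relaxed problem is
\begin{equation}\label{Phat}
\hat J_r(\lambda)=\int_0^b\!\!\int_ZL(t,\cdot)\,d\lambda_t\,dt\rightarrow\inf=\hat m_r,\qquad\lambda\in\hat P_r.
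\end{equation}
If $\Lambda$ is a point, then $\rho$ is the Euclidean distance, and (S3) is a differential form of the inequality behind B\'enilan's integral solutions (compare \cite[Proposition 3.6]{Bre}). In general, the fast motion carries the test vector $y-x$ around the class of $z(t)$ and may rotate it. The relation $\rto$ accounts for this.

Given a Young measure $\lambda$ on $Z$, we call $t\in(0,b)$ \emph{regular} if $\delta^{-1}\int_t^{t+\delta}\lambda_r\,dr\to\lambda_t$ weakly$^*$ as $\delta\downarrow0$, and $t$ is a Lebesgue point of $\ell$ and of the Bochner integrable maps
$$r\mapsto f(r,\cdot)\in C(Z,\RR^N),\qquad r\mapsto\big[(x,\alpha,u)\mapsto\ell(r)\,\dist(u,U(r,x))\big]\in C(Z).$$
Since $C(Z)$ is separable, almost every $t$ is regular.

\begin{prop}\label{compB}
If hypotheses $H,H_2$ hold, $(x_n,\alpha_n,u_n)\in P$ and $\delta_{(x_n,\alpha_n,u_n)}\to\lambda$, then $\lambda\in\hat P_r$.
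\end{prop}

\begin{proof}
Put $z_n=(x_n,\alpha_n)$, and let $\xi_n$ be as in \eqref{free1}. By \eqref{free2}, each $z_n$ satisfies (S1). Hence $t\mapsto\rho(\bar z,z_n(t))-\int_0^t\ell$ is nonincreasing for each $\bar z\in X$. We apply Helly's theorem for $\bar z$ in a countable dense set and use the uniform continuity of $\rho$. Along a subsequence, $\rho(\bar z,z_n(t))$ then converges for all $\bar z$ and $t$. Let $z(t)$ be any cluster point of $\{z_n(t)\}$. Then
\begin{equation}\label{rl}
\rho(\bar z,z_n(t))\to\rho(\bar z,z(t))\quad\mbox{for all }\bar z\in X,\ t\in T.
\end{equation}
Any other cluster point $\tilde z$ satisfies $\rho(\cdot,\tilde z)=\rho(\cdot,z(t))$, so $\tilde z\sim z(t)$. Thus (S2) follows from (Y2) and $H(U)$. To get (S1), use \eqref{rl} with $\bar z=z(s)$ along a subsequence for which $z_n(s)\to z(s)$.

Fix a regular $t$, write $z(t)=(x,\alpha)$, and pass to a subsequence with $z_n(t)\to z(t)$. Join $\alpha$ to $\alpha_n(t)$ by paths $a_n$ whose diameters tend to zero. Let $\delta_j\downarrow0$ and $y_j\to y$ realize the upper limit in (S3). Let $w_{j,n}$ be the free motion along $\alpha_n$ on $[t,t+\delta_j]$ which starts from $\Phi_{a_n}y_j$. By the definition of $\rho$ and by \eqref{free1},
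\begin{align*}
\tfrac12\rho\big((y_j,\alpha),z_n(t+\delta_j)\big)^2\leq{}&\tfrac12|\Phi_{a_n}y_j-x_n(t)|^2\\
&+\int_t^{t+\delta_j}\la\xi_n+f(r,z_n,u_n),w_{j,n}-x_n\ra\,dr.
\end{align*}
As $n\to\infty$, the two squared terms tend to $\frac12\rho((y_j,\alpha),z(t+\delta_j))^2$ and $\frac12|y_j-x|^2$. Choose $n=n_j\geq j$ so that both errors are below $\delta_j^2$. We also require that the distribution of $(z_n,u_n)$, under normalized Lebesgue measure on $[t,t+\delta_j]$, is within $1/j$ of $\delta_j^{-1}\int_t^{t+\delta_j}\lambda_r\,dr$ in a fixed metric for weak$^*$ convergence.

Let $\pi_j$ be the distribution of $(x_n,w_{j,n},\alpha_n,u_n,\xi_n)$ on this interval, for $n=n_j$. We may assume that $\pi_j\to\pi$, a probability measure in the variables $(\tilde x,\tilde y,\tilde\alpha,u,\xi)$. Since $t$ is regular, the $(\tilde x,\tilde\alpha,u)$-marginal of $\pi$ is $\lambda_t$, and the upper limit in (S3) is at most
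\begin{equation}\label{pi}
\int\la\xi+f(t,\tilde x,\tilde\alpha,u),\tilde y-\tilde x\ra\,d\pi.
\end{equation}
By \eqref{free2}, $x_n$ differs on $[t,t+\delta_j]$ by at most $\int_t^{t+\delta_j}\ell$ from the free motion along $\alpha_n$ that starts from $x_n(t)$. Also $(x_n(t),w_{j,n}(t),\alpha_n(t))\to(x,y,\alpha)$. The relation $\rto$ and the graph of $B$ are closed, so \eqref{Ham} holds on the support of $\pi$. Hence \eqref{pi} is at most $\int\mathcal H_{t,y}\,d\lambda_t$.
\end{proof}

The converse is the main step. Two states need not be reachable from each other, so an error cannot be corrected by a fast motion. We show instead that, after a suitable fast motion, the error can be carried around the class and brought back unchanged.

\begin{prop}\label{densB}
If hypotheses $H,H_2$ hold and $\lambda\in\hat P_r$, then there are $(x_n,\alpha_n,u_n)\in P$ such that $\delta_{(x_n,\alpha_n,u_n)}\to\lambda$.
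\end{prop}

\begin{proof}
Let $z=(x,\alpha)$ be as in (S1)--(S3). Let $g:T\times Z\to\RR^\nu$ be Lipschitz, scaled so that $|g|\leq1$ and its Lipschitz constant is at most $1$. Put $\gamma(t)=\int_0^t\int g(r,\cdot)\,d\lambda_r\,dr$. By (Y1), it suffices to approximate $\gamma(b)$ by integrals of $g$ along elements of $P$.

For $t<b$, let $S(t)\subseteq X\times\RR^\nu$ be the set of all limits of sequences
$$\Big(x_n(t_n),\ \alpha_n(t_n),\ \int_0^{t_n}g(r,x_n,\alpha_n,u_n)\,dr\Big),\qquad(x_n,\alpha_n,u_n)\in P,\quad t_n\to t.$$
This set is nonempty and compact.

\begin{claim}\label{cl1}
Let $(y,\beta,e)\in S(t)$.
\begin{itemize}
\item[(i)] If $\Phi\in\mathcal M(\beta,\tilde\beta)$, then $(\Phi y,\tilde\beta,e)\in S(t)$.
\item[(ii)] Let $t<s<b$, and let $w$ be the open-loop state on $[t,s]$ for the constant path $\beta$ and a control $u$, with $w(t)=y$. If $u(r)\in U(r,w(r))$ a.e., then $\big(w(s),\beta,e+\int_t^sg(r,w,\beta,u)\,dr\big)\in S(s)$.
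\end{itemize}
\end{claim}

Take a sequence which defines $(y,\beta,e)$. Continue its $n$th process from time $t_n$ along a short path to $\beta$, traversed in time $1/n$. By Proposition \ref{rho}(a) and \eqref{free2}, the limit does not change. So we may assume that $\alpha_n(t_n)=\beta$. If we continue in the same way along a fixed path $a$, we get (i) for $\Phi_a$. Since $S(t)$ is closed, (i) follows in general. For (ii), extend $u$ arbitrarily to the left of $t$ and use $(\beta,u)$ from time $t_n$ on. By \eqref{lip}, \eqref{free2} and Gronwall's inequality, the open-loop states converge to $w$. Proposition \ref{fil} turns them into admissible processes with the same limit. Claim \ref{cl1} is established.

\smallskip
By (i), we can define on $[0,b)$ the bounded function
$$\phi(t)=\min\{|y-x(t)|^2+|e-\gamma(t)|^2:(y,\alpha(t),e)\in S(t)\},$$
and $\phi(0)=0$. Let $t<s$. Starting from a minimizer at time $t$, apply (ii) with any admissible $u$, and then (i) with a map that realizes $\rho(z(t),z(s))$. By \eqref{free2} and (S1), $\sqrt{\phi(s)}\leq\sqrt{\phi(t)}+4\int_t^s\ell$. So $\phi(t)-c\int_0^t\ell$ is nonincreasing for some $c$. In particular, $\phi$ is differentiable a.e. and
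\begin{equation}\label{ac}
\phi(t)\leq\int_0^t\phi'(r)\,dr.
\end{equation}

Fix a regular $t$ at which (S2) and (S3) hold, and abbreviate $z(t)=(x,\alpha)$.

\begin{claim}\label{cl2}
There is a minimizer $(y,\alpha,e)$ for $\phi(t)$ with the following property. If $(x,y,\alpha)\rto(\tilde x,\tilde y,\tilde\alpha)$ and $(\tilde x,\tilde\alpha)\sim(x,\alpha)$, then $(\tilde x,\tilde y,\tilde\alpha)\rto(x,y,\alpha)$ and $|\tilde y-\tilde x|=|y-x|$.
\end{claim}

The set $\mathcal G=\{\Psi\in\mathcal M(\alpha,\alpha):\Psi x=x\}$ is a compact semigroup. By (i) and nonexpansiveness, it maps minimizers to minimizers. By Zorn's lemma, each orbit of $\mathcal G$ contains a minimal nonempty compact invariant set. Take $y$ in such a subset of the orbit of a minimizer. Then $y\in\mathcal G\Psi y$ for every $\Psi\in\mathcal G$.

Let $\Phi$ realize $(x,y,\alpha)\rto(\tilde x,\tilde y,\tilde\alpha)$, and let $\Theta\in\mathcal M(\tilde\alpha,\alpha)$ send $\tilde x$ to $x$. Then $\Theta\Phi\in\mathcal G$, so $\Psi\Theta\Phi y=y$ for some $\Psi\in\mathcal G$. The map $\Psi\Theta$ sends $\tilde x$ to $x$ and $\tilde y$ to $y$. The distances are equal because $\Phi$ and $\Psi\Theta$ are both nonexpansive. Claim \ref{cl2} is established.

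\begin{claim}\label{cl3}
$\phi(t+\delta)\leq\phi(t)+3(1+k)\ell(t)\phi(t)\,\delta+o(\delta)$ as $\delta\downarrow0$.
\end{claim}

Let $(y,\alpha,e)$ be given by Claim \ref{cl2}. In finite dimensions, the mean of a bounded measurable map lies in the convex hull of its range. So there are weights $\theta_1,\dots,\theta_j>0$ with sum $1$ and points $(x^i,\alpha^i,u^i)\in Z_t$ such that
\begin{equation}\label{car}
\begin{aligned}
\int\mathcal H_{t,y}\,d\lambda_t&=\sum_i\theta_i\la\xi^i+f(t,x^i,\alpha^i,u^i),y^i-x^i\ra,\\
\int g(t,\cdot)\,d\lambda_t&=\sum_i\theta_i\,g(t,x^i,\alpha^i,u^i),
\end{aligned}
\end{equation}
where $\xi^i,y^i$ attain the maximum that defines $\mathcal H_{t,y}(x^i,\alpha^i,u^i)$. For $i=0$ and $i=j+1$, let $(x^i,y^i,\alpha^i)=(x,y,\alpha)$. By Claim \ref{cl2} and transitivity, $|y^i-x^i|=|y-x|$, and there are maps $\Phi_i$ which realize
$$(x^{i-1},y^{i-1},\alpha^{i-1})\rto(x^i,y^i,\alpha^i),\qquad i=1,\dots,j+1.$$
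For $1\leq i\leq j$, choose $v^i\in U(t,y^i)$ with $|v^i-u^i|\leq k|y-x|$.

Split $[t,t+\delta]$ into consecutive intervals $I_i$ of length $\theta_i\delta$. We start from $y$ and do the following for $i=1,\dots,j$. First we apply $\Phi_i$ to the current state. Then we run the system on $I_i$, with the constant path $\alpha^i$ and with the admissible control $u$ that Proposition \ref{fil} produces from the constant $v^i$. At the end we apply $\Phi_{j+1}$. By Claim \ref{cl1}, this leads to a point $(y_\delta,\alpha,e_\delta)\in S(t+\delta)$.

The maps $\Phi_i$ are nonexpansive, and constants are free motions along constant paths. By \eqref{free2}, both the state $w$ on $I_i$ and the open-loop state of $v^i$ stay within $\int_t^{t+\delta}\ell=O(\delta)$ of $y^i$. In particular $y_\delta\to y$. Since $t$ is regular and $v^i\in U(t,y^i)$, Proposition \ref{fil} gives $\int_{I_i}\ell|u-v^i|=o(\delta)$.

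The constant $x^i$ solves \eqref{aux} for the path $\alpha^i$ and the force $-\xi^i$. By \eqref{mon}, the increment of $\frac12|w-x^i|^2$ over $I_i$ is therefore at most
$$-\int_{I_i}\la\xi^i+f(r,w,\alpha^i,u),w-x^i\ra\,dr=-\theta_i\delta\,\la\xi^i+f(t,y^i,\alpha^i,v^i),y^i-x^i\ra+o(\delta).$$
Between the intervals, $|\Phi_iw-x^i|\leq|w-x^{i-1}|$. We add these estimates and replace $(y^i,v^i)$ by $(x^i,u^i)$ in the arguments of $f$ and $g$. By \eqref{car}, with $\ell_1=(1+k)\ell(t)$,
\begin{align*}
|y_\delta-x|^2&\leq(1+2\ell_1\delta)|y-x|^2-2\delta\int\mathcal H_{t,y}\,d\lambda_t+o(\delta),\\
|e_\delta-\gamma(t+\delta)|&\leq|e-\gamma(t)|+\ell_1\delta\,|y-x|+o(\delta).
\end{align*}
On the other hand, Claim \ref{cl1}(i) and (S3) give
\begin{align*}
\phi(t+\delta)&\leq\rho\big((y_\delta,\alpha),z(t+\delta)\big)^2+|e_\delta-\gamma(t+\delta)|^2\\
&\leq|y_\delta-x|^2+2\delta\int\mathcal H_{t,y}\,d\lambda_t+|e_\delta-\gamma(t+\delta)|^2+o(\delta).
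\end{align*}
The integrals of $\mathcal H_{t,y}$ cancel, and Claim \ref{cl3} follows.

\smallskip
By Claim \ref{cl3}, \eqref{ac} and Gronwall's inequality, $\phi=0$ on $[0,b)$. Thus $(z(t),\gamma(t))\in S(t)$ for all $t<b$. Since $g$ is bounded, letting $t\uparrow b$ gives the required approximation of $\gamma(b)$.
\end{proof}

\begin{theorem}\label{thB}
If hypotheses $H,H_2$ hold, then \eqref{Phat} is an admissible relaxation of \eqref{P}. More precisely:
\begin{itemize}
\item[(a)] $\delta_{(x,\alpha,u)}\in\hat P_r$ for each $(x,\alpha,u)\in P$;
\item[(b)] $\hat P_r$ is the closure of these Young measures, and it is compact;
\item[(c)] the infimum in \eqref{Phat} is attained, and $\hat m_r=m$.
\end{itemize}
If $H_1$ holds as well, then $\hat P_r=\{\delta_{y\circ\sigma}\otimes\lambda:(\tau,K,y,\lambda)\in P_r\}$, so the two methods are equivalent.
\end{theorem}

\begin{proof}
Parts (a) and (b) follow from Propositions \ref{compB} and \ref{densB} and from (Y1). The functional $\hat J_r$ is continuous and agrees with $J$ on the original processes, which gives (c). Under $H_1$, Theorem \ref{thA}(b) and (Y2) show that the last set in the statement is the same closure.
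\end{proof}

We end with two cases in which the relaxed system takes a simple form. Let
$$\mathcal R=\{z\in X:\rho(\bar z,z)=0\mbox{ for all }\bar z\in X\}$$
be the set of points that can be approached from everywhere in arbitrarily short time. It is either empty or a single class.

\begin{prop}\label{strict}
Let hypotheses $H,H_2$ hold.
\begin{itemize}
\item[(a)] If $z$ satisfies {\rm(S1)} and {\rm(S2)}, then {\rm(S3)} holds at almost every $t$ with $z(t)\in\mathcal R$.
\item[(b)] If every $C_\alpha$ is strictly convex, then the $x$-component is constant on each class other than $\mathcal R$.
\end{itemize}
\end{prop}

So, for strictly convex constraints, the relaxed state is a single point outside $\mathcal R$, while inside $\mathcal R$ its distribution can be chosen freely.

\begin{proof}
$(a)$ At a Lebesgue point of $\ell$ we have $\rho(\bar z,z(t+\delta))=O(\delta)$ uniformly in $\bar z$. So the left side of (S3) is $-\infty$ if $y\neq x(t)$. If $y=x(t)$, it is at most $0$, and $\mathcal H_{t,y}=0$.

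$(b)$ Let $\epsilon>0$. By compactness and strict convexity there is $\eta>0$ such that $\la\zeta,x-y\ra\geq\eta|\zeta|$ whenever $x,y\in C_\alpha$, $|x-y|\geq\epsilon$ and $\zeta\in N_{C_\alpha}(x)$. The distance between two free motions along one path does not increase. So, if $|\Phi_ax-\Phi_ay|\geq\epsilon$, the proof of \eqref{mon} gives
$$2\eta\,|\Phi_ax-x|\leq|x-y|^2-|\Phi_ax-\Phi_ay|^2.$$
Passing to limits, we see that a map in $\mathcal M(\alpha,\tilde\alpha)$ which preserves the distance between two distinct points fixes both of them.

Now let $(x,\alpha)\sim(\tilde x,\tilde\alpha)$ with $\tilde x\neq x$. By the proof of Claim \ref{cl2}, each orbit of $\mathcal G$ in $C_\alpha$ contains a point $y$ whose distance from $x$ is preserved by a map that sends $x$ to $\tilde x$. Hence $y=x$. So every point of $C_\alpha$ is sent to $x$ by some element of $\mathcal G$. Since $\Lambda$ is path connected, $(x,\alpha)\in\mathcal R$.
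\end{proof}

\begin{example}\label{ex3}
Let $\Lambda$ be the unit circle in $\RR^2$, and let $A_\alpha$ be the normal cone of the half-disc $C_\alpha=\{x:|x|\leq1,\ \la x,\alpha\ra\geq0\}$. A free motion keeps $|x|$ fixed, and its polar angle is the output of a scalar play. Hence $\rho((y,\beta),(x,\alpha))=\big||y|-|x|\big|$, and the classes are labelled by the radius $r\in[0,1]$. By (S1), $r(t)=|x(t)|$ is absolutely continuous. Suppose that $r(t)>0$ and that $r'(t)$ exists. The left side of (S3) is $-\infty$ unless $y$ lies on the ray through $x(t)$. For $y$ on that ray, \eqref{Ham} forces $\tilde y-\tilde x=(|y|-r(t))\,\tilde x/|\tilde x|$. So at such times (S3) is the scalar inclusion
$$-r'(t)\in N_{[0,1]}(r(t))+\int\Big\la f(t,\tilde x,\tilde\alpha,u),\frac{\tilde x}{|\tilde x|}\Big\ra\,d\lambda_t.$$
The radius is the slow variable, and the polar angle of the state has become a control.
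\end{example}

\end{document}
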